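# How many transactions does a set of itemsets need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix the counts of $r$ itemsets, the empty one included, and choose uniformly a dataset of $n$ transactions with these counts. The mutual constrained independence (MCI) convergence theorem of Delacroix, Lenca and Lallich says that, for fixed itemsets and converging frequencies, the law of one transaction tends to the maximum entropy model.

We prove a finite and uniform version. For any number of items and all counts that come from a dataset, the joint law of $k$ transactions is within $\ell_1$ distance $r^{(1/2+o(1))r}\,k/n$ of the law of $k$ independent draws from that model. No probability needs to be bounded away from zero. For large $r$ and $n\ge 2r$, worst-case examples show that both the rate $k/n$ and the exponent $1/2$ are optimal.

The main step is a proximity theorem for means. Condition $N$ independent Poisson variables on integer linear constraints that fix their sum. Their mean then differs from the maximum likelihood fit by a combination of circuits whose coefficients add up to $O(N^4)$.

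*Keywords:* itemset mining, maximum entropy model, conditional limit theorem, circuits, proximity

## 1. Introduction

Maximum entropy (MaxEnt) models are used in itemset mining to predict unknown frequencies from known ones. Delacroix, Lenca and Lallich [4] justify this practice by averaging over all datasets that agree with the known frequencies. Their MCI convergence theorem shows that the average has a limit as the number of transactions grows. They call this limit the MCI model and identify it with the MaxEnt model [4, Theorems 1–3]. The items and itemsets are fixed in their theorem, and no rate is given. This leaves three questions:

1. How far is the average from the model for a given dataset?
2. How many transactions are needed when the number of known itemsets grows?
3. How many transactions of the dataset can be treated as independent draws from the model?

Conditional limit theorems of this kind have a long history [3, 17]. Zabell [18] obtained the rate $1/n$ for one summand with a fixed distribution. Diaconis and Freedman [6] obtained the rate $k/n$ for $k$ summands from a smooth exponential family with uniformly bounded standardized fourth moments. For general log-affine models, Takayama, Kuriki and Takemura [16] gave a Gaussian approximation along the multiples of a fixed positive table. These results do not cover models whose probabilities vanish or decrease with $n$ at different speeds. Sparse transaction data produce such models.

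We answer the three questions in the worst case. Theorem 1 bounds the error for $k$ transactions by $C_rk/n$, where $C_r=r^{(1/2+o(1))r}$ is explicit and depends only on the number $r$ of known itemsets. Its only hypothesis is that the counts come from a dataset. Corollary 1 recovers the convergence theorem of [4] with a rate. Theorem 3 gives a matching lower bound for large $r$ and $n\ge2r$.

The proof applies to general log-affine models (Theorem 2). Its purpose is to obtain a bound that is *linear* in the size of the circuits of the constraint matrix, which is what yields the exponent $1/2$. Section 5 describes the earlier ideas on which it draws.

## 2. Preliminaries

### *2.1. Notations*

Itemsets and transactions are subsets of a set of $m$ items. A dataset is an ordered list of $n\ge1$ transactions. The count of an itemset is the number of transactions that contain it. We consider:

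- a constrained set $\mathcal K$ of $r$ itemsets, one of which is the empty itemset $\top$;
- the reduced transfer matrix $T_{\mathcal K}$, whose entry at $I\in\mathcal K$ and a transaction $\omega$ is $1$ if $I\subseteq\omega$ and $0$ otherwise;
- the vector $\mathbf g=(g_I)_{I\in\mathcal K}$ of counts in some dataset, so that $g_\top=n$;
- the law $\mathbf P_k$ of the first $k$ transactions of a dataset chosen uniformly among those with counts $\mathbf g$.

By symmetry, $\mathbf P_1=\mu/n$, where $\mu$ is the average measure of [4, Section 4].

Suppose that $\mathbf f=T_{\mathcal K}\mathbf q$ for some probability measure $\mathbf q$ on transactions. The **MCI model** $\mathbf p_{\mathbf f}$ is the unique such measure of maximum entropy.

Products, logarithms and square roots of vectors are taken coordinatewise, and $\mathbf 1_j$ is the $j$-th unit vector. We write $w^h=\prod_jw_j^{h_j}$ and $h!=\prod_jh_j!$.

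### *2.2. Circuits*

Let $A$ be an integer matrix with $N$ columns. A **circuit** of $A$ is a nonzero vector of $\operatorname{Ker}A$ with inclusion-minimal support and coprime integer entries. Let $\kappa(A)$ be the largest $\ell_1$ norm of a circuit, with $\kappa(A)=1$ if there is none.

Write $u\sqsubseteq v$ if $u_jv_j\ge0$ and $|u_j|\le|v_j|$ for all $j$. Every $v\in\operatorname{Ker}A$ has a **conformal decomposition** [13]: it is a sum of at most $N$ terms $\lambda u$, where $u$ is a circuit, $\lambda>0$ and $\lambda u\sqsubseteq v$. In particular,

$$
\|v\|_A=\min\Big\{\sum_t\lambda_t\ :\ v=\sum_t\lambda_tu^t,\ \lambda_t\ge0,\ u^t\text{ circuits}\Big\}
$$

is a norm on $\operatorname{Ker}A$, and $\|v\|_1\le\kappa(A)\|v\|_A$.

Suppose that $A$ has $r$ rows and entries in $\{0,\pm1\}$. A circuit then has at most $r+1$ nonzero entries. By Cramer's rule, each of them divides a nonzero minor of $A$. Hadamard's inequality gives

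$$
\kappa(A)\le(r+1)\,r^{r/2}.\tag{1}
$$

## 3. Uniform convergence

### *3.1. Uniform MCI convergence theorem*

**Theorem 1** (Uniform MCI convergence theorem). *Let $\mathcal K$ be a constrained set of $r$ itemsets on any number of items, and let $\mathbf g$ be its counts in a dataset of $n$ transactions. Let $A$ be the matrix formed by the distinct columns of $T_{\mathcal K}$, and let $N$ be their number. Then, for $1\le k\le n$,*

$$
\big\|\mathbf P_k-\mathbf p_{\mathbf g/n}^{\otimes k}\big\|_1\ \le\ 10^6N^4\kappa(A)\,\frac kn\ \le\ C_r\,\frac kn,
$$

*where $C_r=10^6\,16^r(r+1)\,r^{r/2}$.*

The second inequality follows from (1) and $N\le2^r$.

### *3.2. Consequences for the asymptotic approach*

For $k=1$, Theorem 1 says that $\|\mu-n\mathbf p_{\mathbf g/n}\|_1\le C_r$. The model therefore misplaces a bounded number of transactions, however large the dataset is. Before proving the theorem, we deduce a bound for approximate frequencies.

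**Corollary 1.** *In the setting of Theorem 1, let $\mathbf f$ be the frequencies of $\mathcal K$ under any probability measure. Then*

$$
\big\|\mathbf P_k-\mathbf p_{\mathbf f}^{\otimes k}\big\|_1\le C_r\,k\Big(\frac1n+\Big\|\frac{\mathbf g}n-\mathbf f\Big\|_1\Big).
$$

*Proof.* Put $\mathbf f'=\mathbf g/n$. Take a conformal decomposition of $(\mathbf p_{\mathbf f}-\mathbf p_{\mathbf f'},\,\mathbf f-\mathbf f')$ in the kernel of $[\,T_{\mathcal K}\mid-\mathrm{Id}\,]$.

Suppose that one term has the form $\lambda(u,0)$. Then $\mathbf p_{\mathbf f}-\lambda u/2$ and $\mathbf p_{\mathbf f'}+\lambda u/2$ are probability measures with frequencies $\mathbf f$ and $\mathbf f'$. In each coordinate of the support of $u$, the two values have moved closer and kept their sum. By strict concavity the sum of the two entropies has increased, which is impossible.

Every circuit in the decomposition thus has a nonzero integer second block. By conformality, the coefficients add up to at most $\|\mathbf f-\mathbf f'\|_1$. Now (1) gives $\|\mathbf p_{\mathbf f}-\mathbf p_{\mathbf f'}\|_1\le C_r\|\mathbf f-\mathbf f'\|_1$. Taking $k$-th tensor powers multiplies this distance by at most $k$, and Theorem 1 completes the proof. □

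The convergence theorem of [4] is the case where $\mathcal K$ is fixed, $k=1$, $n\to\infty$ and $\mathbf g/n\to\mathbf f$.

### *3.3. Proof of the uniform convergence theorem*

The histogram of a random dataset lies on a lattice, and its variance can be large when the circuits are long. We therefore observe the histogram through noise. Given the observation, its variance is typically small, and we show that its mean is close to a MaxEnt model with slightly perturbed weights. The perturbation is centered, so its first-order effect disappears on averaging.

*Preliminary step 1: Weighted histograms.* We work in the following setting. The integer matrix $A$ has $N$ columns, and $(1,\dots,1)$ lies in its row space. We are given weights $w\in(0,\infty)^N$ and a vector $b=Ah^0$, where $h^0\in\mathbb N^N$ has sum $n\ge1$. Put

$$
\mathcal P=\{y\in[0,\infty)^N:Ay=b\},\qquad\mathcal F=\mathcal P\cap\mathbb N^N.
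$$

We define:

- a random element $H$ of $\mathcal F$, with law proportional to $w^h/h!$;
- the unique minimizer $x=x(w)$ of $\sum_jy_j\log(y_j/w_j)$ on $\mathcal P$;
- the law $\mathbf Q_k$ of $k$ draws without replacement from an urn of random composition $H$.

To place Theorem 1 in this setting, group the possible transactions into $N$ classes according to their columns in $T_{\mathcal K}$. Let $w_j$ be the size of class $j$, and take $b=\mathbf g$. There are $n!\,w^h/h!$ datasets with class histogram $h$, so the classes of the first $k$ transactions have law $\mathbf Q_k$. Given their classes, the transactions are independent and uniform within them. The MCI model is also uniform within each class, and its class probabilities are $x/n$. Hence

$$
\big\|\mathbf P_k-\mathbf p_{\mathbf g/n}^{\otimes k}\big\|_1=\big\|\mathbf Q_k-(x/n)^{\otimes k}\big\|_1.\tag{2}
$$

In the general setting, we may delete every coordinate that vanishes throughout $\mathcal P$. This does not increase $N$, and circuits of the remaining matrix are circuits of $A$. The polytope $\mathcal P$ then contains a positive point. Since $t\log t$ has derivative $-\infty$ at $0$, the point $x(w)$ is positive for every $w$. Therefore

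$$
\langle u,\log x(w)-\log w\rangle=0\qquad\text{for all }u\in\operatorname{Ker}A.\tag{3}
$$

In particular, the law of $H$ is proportional to $x^h/h!$.

*Preliminary step 2: Perturbed weights.* Let $\Pi$ be the orthogonal projection onto $\operatorname{Ker}A$ for the inner product $\langle u,v\rangle_*=\sum_ju_jv_j/x_j$.

**Lemma 1.** *Suppose that $\sum_j\eta_j^2(x_j+1)\le1/6$, and let $y$ be the minimizer on $\mathcal P$ for the weights $x_je^{-\eta_j}$. Then*

$$
\|\sqrt y-\sqrt x\|_2^2\le\frac12,\qquad\frac12\le\frac{y_j+1}{x_j+1}\le2\quad\text{for all }j,\qquad\|y-x+\Pi(x\eta)\|_A\le\frac12.
$$

*Proof.* By (3), the vector $\log(y/x)+\eta$ is orthogonal to $\operatorname{Ker}A$ for the usual inner product. Thus

$$
D:=\sum_j(y_j-x_j)\log\frac{y_j}{x_j}=-\langle\eta,y-x\rangle.
$$

With $M_j=\max(x_j,y_j)$, we have

$$
(y_j-x_j)\log\frac{y_j}{x_j}\ge\frac{(y_j-x_j)^2}{M_j}\ge(\sqrt{y_j}-\sqrt{x_j})^2.
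$$

It follows that $M_j\le2x_j+2D$. The Cauchy–Schwarz inequality gives

$$
D^2\le D\sum_j\eta_j^2M_j\le D\,\frac{1+D}3,
$$

so $D\le1/2$. This proves the first claim. It also gives $y_j\le2x_j+1$ and $x_j\le2y_j+1$, which is the second.

For the third, put $v_j=y_j-x_j-x_j\log(y_j/x_j)$. Then $0\le v_j\le(y_j-x_j)\log(y_j/x_j)$, so $\|v\|_1\le1/2$. For $u\in\operatorname{Ker}A$,

$$
\langle u,\,y-x+x\eta-v\rangle_*=\langle u,\log(y/x)+\eta\rangle=0.
$$

Hence $y-x+\Pi(x\eta)=\Pi v$, and it suffices to show that $\|\Pi\mathbf 1_j\|_A\le1$ for every $j$.

Let $q=\Pi\mathbf 1_j$, so that $\langle u,q\rangle_*=u_j/x_j$ for $u\in\operatorname{Ker}A$. Taking $u=q$ gives $q_j^2\le q_j$, so $q_j\le1$. Every circuit $u$ in a conformal decomposition of $q$ satisfies $\langle u,q\rangle_*>0$, and therefore $u_j\ge1$. The coefficients of the decomposition thus add up to at most $q_j\le1$. □

*Preliminary step 3: A noisy observation.* Put $s_j=8\sqrt{N(x_j+1)}$. Let $\xi_1,\dots,\xi_N$ be independent of each other and of $H$, with densities

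$$
e^{-V_j(t)}=\frac1{\pi s_j\cosh(t/s_j)}.
$$

These laws are symmetric, have variance $\pi^2s_j^2/4$, and satisfy

$$
|V_j'|\le1/s_j,\qquad0\le V_j''\le1/s_j^2.\tag{4}
$$

Let $Y=H-\xi$, and write $\mathbb E_Y$ and $\mathbb P_Y$ for expectation and probability given $Y$. The conditional law of $H$ is

$$
\nu(h)\ \propto\ \frac{x^h}{h!}\exp\Big(-\sum_jV_j(h_j-Y_j)\Big),\qquad h\in\mathcal F,
$$

and we set $\nu=0$ outside $\mathcal F$. Define

$$
z=\mathbb E_YH,\qquad d=H-z,\qquad\eta_j=\mathbb E_YV_j'(H_j-Y_j),\qquad\rho=1+\frac52\sum_j\frac{\mathbb E_Yd_j^2}{x_j+1}.
$$

By symmetry, $\mathbb E\eta_j=\mathbb EV_j'(\xi_j)=0$. Conditional expectation minimizes mean square error, so

$$
\mathbb Ed_j^2\le\mathbb E\xi_j^2\le160N(x_j+1),\qquad\mathbb E\rho\le401N^2.\tag{5}
$$

By (4), the vector $\eta$ satisfies the hypothesis of Lemma 1 for every value of $Y$. Let $y$ be the corresponding minimizer. Both $y$ and $z$ belong to $\mathcal P$.

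**Lemma 2.** *For every value of $Y$, we have $\|z-y\|_A\le107N^2\rho$.*

*Proof.* By conformal decomposition, it suffices to show that $\lambda\le107N\rho$ whenever $u$ is a circuit and $\lambda u\sqsubseteq z-y$. We may assume $\lambda\ge32N\rho$. In this proof, $j$ ranges over the support of $u$. Put

$$
\ell_j=y_j+\lambda\max(u_j,0),\qquad\gamma_j=u_j^2/\ell_j,\qquad\gamma=\sum_j\gamma_j.
$$

We have $\ell_j\ge\lambda|u_j|\ge32$. For $u_j<0$, this holds because $y_j\ge z_j+\lambda|u_j|$. Lemma 1 then gives $x_j+1\le2(y_j+1)\le\frac52\ell_j$, so

$$
\mathbb E_Yd_j^2\le\rho\,\ell_j.\tag{6}
$$

Let $G$ be the event that $|d_j|\le\ell_j/4$ for all $j$, and let $\delta=1-\mathbb P_Y(G)$. Chebyshev's inequality gives $\delta\le16\rho\sum_j1/\ell_j$. This last sum is at most $\gamma$ and at most $N/\lambda$. Hence

$$
\delta\le16\rho\gamma\qquad\text{and}\qquad\delta\le\tfrac12.\tag{7}
$$

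Consider $R=\nu(H-u)/\nu(H)$. Translation is injective, so $\mathbb E_YR\le1$. We bound $R$ from below on $G$.

If $u_j>0$, then $z_j\ge\ell_j$, so on $G$ we have

$$
H_j-u_j\ge\ell_j+d_j-u_j\ge\ell_j/2.
$$

Thus $H-u\in\mathcal F$ on $G$. By (3), $\langle u,\log x\rangle=\langle u,\log y+\eta\rangle$. On $G$ we can therefore write $\log R=\sum_j(\alpha_j+\beta_j)$, where

$$
\alpha_j=\log\frac{H_j!}{(H_j-u_j)!\,y_j^{u_j}},\qquad\beta_j=V_j(H_j-Y_j)-V_j(H_j-u_j-Y_j)-u_j\eta_j.
$$

We start with $\alpha_j$. For $u_j>0$, use $\log(\ell_j/y_j)\ge\lambda u_j/\ell_j$ and the inequality $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. They give

$$
\alpha_j\ge u_j\log\frac{\ell_j+d_j-u_j}{y_j}\ge u_j\Big(\frac{\lambda u_j}{\ell_j}+\frac{d_j-u_j}{\ell_j}-\frac{2d_j^2+2u_j^2}{\ell_j^2}\Big).
$$

For $u_j<0$, we have $\ell_j=y_j$ and $H_j\le y_j-\lambda|u_j|+d_j$. The inequality $\log t\ge1-1/t$ gives

$$
\alpha_j\ge|u_j|\log\frac{y_j}{H_j+|u_j|}\ge|u_j|\,\frac{(\lambda-1)|u_j|-d_j}{\ell_j}.
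$$

Since $|u_j|/\ell_j\le1/4$, in both cases

$$
\alpha_j\ge\Big(\lambda-\frac32\Big)\gamma_j+\frac{u_jd_j}{\ell_j}-\frac{2|u_j|d_j^2}{\ell_j^2}.\tag{8}
$$

Next, we claim that there are random variables $\theta_j$ with

$$
\beta_j\ge\theta_j-\frac\lambda2\gamma_j,\qquad\mathbb E_Y\theta_j=0,\qquad\mathbb E_Y\theta_j^2\le\gamma_j.\tag{9}
$$

If $\ell_j\le2y_j$, then $\ell_j\le4(x_j+1)\le s_j^2$. In this case take $\theta_j=u_j\big(V_j'(H_j-Y_j)-\eta_j\big)$. By (4) and Taylor's formula, $\beta_j\ge\theta_j-u_j^2/(2s_j^2)$ and $\mathbb E_Y\theta_j^2\le u_j^2/s_j^2\le\gamma_j$.

If $\ell_j>2y_j$, then $u_j>0$ and $\lambda u_j>\ell_j/2$, so $\lambda\gamma_j>u_j/2$. In this case take $\theta_j=0$. By (4) and $s_j\ge8$, we have $\beta_j\ge-2u_j/s_j\ge-\lambda\gamma_j/2$. This proves (9).

Let $L=\sum_j(u_jd_j/\ell_j+\theta_j)$. Then $\mathbb E_YL=0$, and (6) and (9) give

$$
(\mathbb E_YL^2)^{1/2}\le(\sqrt\rho+1)\sum_j\sqrt{\gamma_j}\le2\sqrt{N\rho\gamma}.
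$$

By Cauchy–Schwarz and (7),

$$
\mathbb E_Y[L\,\mathbb 1_G]=-\mathbb E_Y[L\,\mathbb 1_{G^c}]\ge-8\sqrt N\rho\gamma.
$$

Also, (6) gives $\mathbb E_Y\sum_j2|u_j|d_j^2/\ell_j^2\le2\rho\gamma$. Summing (8) and (9), and using $\log R\le R-1$, we obtain

$$
\frac{\lambda-3}2\,\gamma\,(1-\delta)-8\sqrt N\rho\gamma-2\rho\gamma\ \le\ \mathbb E_Y[(R-1)\mathbb 1_G]\ \le\ \delta\ \le\ 16\rho\gamma.
$$

Since $\gamma>0$ and $\delta\le1/2$, this implies $\lambda\le3+104N\rho\le107N\rho$. □

*Preliminary step 4: Product measures.* For vectors $a$ and $v$, put

$$
D_av=\sum_{t=1}^ka^{\otimes(t-1)}\otimes v\otimes a^{\otimes(k-t)}.
$$

**Lemma 3.** *For probability vectors $p$ and $q$,*

$$
\|q^{\otimes k}-p^{\otimes k}-D_p(q-p)\|_1\le5k\,\|\sqrt q-\sqrt p\|_2^2.
$$

*Proof.* Put $a=\sqrt p$, $e=\sqrt q-a$, $\sigma=\|e\|_2^2$, $\alpha=a^{\otimes k}$ and $\beta=(\sqrt q)^{\otimes k}$. Since $q-p=2ae+e^2$, the vector to be estimated equals

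$$
(\beta-\alpha)^2-D_p(e^2)+2\alpha\,(\beta-\alpha-D_ae).
$$

Let $c=\langle a,\sqrt q\rangle=1-\sigma/2\in[0,1]$. The first term has $\ell_1$ norm $2(1-c^k)\le k\sigma$, and the second has $\ell_1$ norm $k\sigma$. The third has $\ell_1$ norm at most $2\|\beta-\alpha-D_ae\|_2$.

Write $\sqrt q=ca+f$, where $f\perp a$ and $\|f\|_2^2=1-c^2\le\sigma$. Expanding the tensor power gives the orthogonal decomposition

$$
\beta-\alpha-D_ae=\big(c^k-1+k(1-c)\big)\alpha+(c^{k-1}-1)D_af+\zeta,
$$

where $\zeta$ collects the terms with at least two factors $f$. The coefficient of $\alpha$ lies in $[0,k\sigma/2]$. Next, $(1-c^{k-1})^2\le k\sigma/2$ and $\|D_af\|_2^2\le k\sigma$. Finally, $\|\zeta\|_2^2$ is the probability of at least two successes in $k$ independent trials of probability $1-c^2$, so it is at most $(k\sigma)^2/2$.

Hence $\|\beta-\alpha-D_ae\|_2^2\le\frac54(k\sigma)^2$, and the total is at most $(2+\sqrt5)k\sigma$. □

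*Strong version of Theorem 1 and proof.* By (2), the following result contains Theorem 1.

**Theorem 2** (Uniform MCI convergence theorem, strong version). *Let $A$ be an integer matrix with $N$ columns whose row space contains $(1,\dots,1)$. For all $b$ and $w$ as in preliminary step 1,*

$$
\|\mathbb EH-x\|_A\le5\cdot10^4N^4.\tag{10}
$$

*Moreover, for $1\le k\le n$,*

$$
\big\|\mathbf Q_k-(x/n)^{\otimes k}\big\|_1\le10^6N^4\kappa(A)\,\frac kn.\tag{11}
$$

*Proof.* Write $\kappa=\kappa(A)$. Lemma 2 and (5) give

$$
\mathbb E\|z-y\|_A\le43000N^4.\tag{12}
$$

Since $\mathbb Ez=\mathbb EH$ and $\mathbb E\eta=0$, and since $\Pi$ is deterministic,

$$
\mathbb EH-x=\mathbb E(z-y)+\mathbb E\big(y-x+\Pi(x\eta)\big).
$$

Now (10) follows from (12) and Lemma 1.

For (11), we first bound $\mathbb E\|\sqrt H-\sqrt x\|_2^2$. Put $t_j=\max(y_j+d_j,0)$. Then $|H_j-t_j|\le|z_j-y_j|$ and $|t_j-y_j|\le|d_j|$. Therefore $(\sqrt{H_j}-\sqrt{t_j})^2\le|z_j-y_j|$, and

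$$
(\sqrt{t_j}-\sqrt{y_j})^2\le\min\Big(|d_j|,\frac{d_j^2}{y_j}\Big)\le1+\frac{2d_j^2}{y_j+1}\le1+\frac{4d_j^2}{x_j+1}.
$$

The middle inequality is checked separately for $y_j<1$ and $y_j\ge1$. By (5), (12) and Lemma 1,

$$
\mathbb E\|\sqrt H-\sqrt x\|_2^2\le3\Big(43000N^4\kappa+N+640N^2+\frac12\Big)\le1.5\cdot10^5N^4\kappa.
$$

Apply Lemma 3 with $p=x/n$ and $q=H/n$, and take expectations. Together with (10), this gives

$$
\big\|\mathbb E(H/n)^{\otimes k}-(x/n)^{\otimes k}\big\|_1\le\frac kn\Big(\|\mathbb EH-x\|_1+5\,\mathbb E\|\sqrt H-\sqrt x\|_2^2\Big)\le8\cdot10^5N^4\kappa\,\frac kn.
$$

Finally, we use [5, Theorem 4]: for any urn of $n$ balls with at most $N$ colours, the laws of $k$ draws with and without replacement are within $\ell_1$ distance $2Nk/n$. Averaging over $H$ gives $\|\mathbf Q_k-\mathbb E(H/n)^{\otimes k}\|_1\le2Nk/n$, and (11) follows. □

## 4. Optimality of the bounds

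### *4.1. Worst constrained sets*

We construct an itemset that occurs in no dataset with the given counts, although the MCI model gives it a substantial frequency.

**Theorem 3.** *There are numbers $c_r=r^{(1/2+o(1))r}$ such that the following holds for all sufficiently large $r$ and all $n\ge2r$. There exist a constrained set of at most $r$ itemsets on at most $r$ items, a dataset of $n$ transactions with counts $\mathbf g$, and an itemset $J$ such that:*

- *$J$ occurs in no dataset with counts $\mathbf g$;*
- *$J$ has frequency at least $\frac14\min(1,c_r/n)$ under $\mathbf p_{\mathbf g/n}$.*

*For these counts and all $1\le k\le n$,*

$$
\big\|\mathbf P_k-\mathbf p_{\mathbf g/n}^{\otimes k}\big\|_1\ge\frac14\min\Big(1,\,c_r\frac kn\Big).
$$

The proof uses a theorem of Alon and Vũ [1]. Let $\chi(q)$ be the largest absolute value of an entry in the inverse of an invertible $q\times q$ matrix with entries in $\{0,1\}$. Then $\chi(q)=q^{(1/2+o(1))q}$. We first modify their matrix so that all columns have the same weighted sum.

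**Lemma 4.** *Let $s=\lceil\sqrt q\rceil$. There is a $0/1$ matrix $M$ with $q+4s$ rows and at most $q+4s+1$ columns such that:*

- *for some positive row weights, every column has weighted sum $s^2$;*
- *$\operatorname{Ker}M$ is spanned by a circuit $u$ with no zero entry and $\|u\|_1\ge\chi(q)$.*

*Proof.* Let $M_0$ attain $\chi(q)$ in column $j$ of its inverse, and put $M_1=[\,M_0\mid\mathbf 1_j\,]$. The kernel of $M_1$ is spanned by $(M_0^{-1}\mathbf 1_j,-1)$. Every nonzero integer vector on this line has $\ell_1$ norm at least $\chi(q)$.

Give the existing rows weight $1$. Add $2s$ light rows of weight $1$ and $2s$ heavy rows of weight $s$. Every integer in $[0,s^2]$ is the weight of a $0/1$ vector on the new rows. We can therefore extend each column of $M_1$ to have weight $s^2$.

The $0/1$ vectors of weight $s^2$ on the new rows span $\mathbb R^{4s}$. Indeed, those with $s$ heavy entries and no light entry span the heavy coordinates. Modulo these coordinates, those with $s-1$ heavy entries and $s$ light entries span the light ones.

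Append a basis of such vectors as new columns, with zeros on the old rows. The kernel of the resulting matrix projects isomorphically onto $\operatorname{Ker}M_1$. Its primitive integer generator $u$ thus satisfies $\|u\|_1\ge\chi(q)$. Finally, delete the columns where $u$ vanishes. □

*Proof of Theorem 3.* Let $q$ be the largest integer with $q+4\lceil\sqrt q\rceil+2\le r$, and put $c_r=\chi(q)/2$. Since $q=r-O(\sqrt r)$, we have $c_r=r^{(1/2+o(1))r}$. Take $M$ and $u$ from Lemma 4, with $r$ so large that $\|u\|_1\ge4r$.

The columns have equal weight, so $\sum_ju_j=0$. They are distinct, since two equal columns would force $\|u\|_1=2$. Choose the sign of $u$ so that $\sum_ju_j\log|u_j|\le0$. At least two entries of $u$ are negative, because no $0/1$ vector is a convex combination of other $0/1$ vectors. The most negative entry, say $u_{j_0}$, satisfies $|u_{j_0}|\ge\|u\|_1/(2r)\ge2$.

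Take one item for each column of $M$. Let $\mathcal K$ consist of $\top$, the itemset of all items, and the itemsets $I_i=\{j:M_{ij}=0\}$ for the rows $i$ of $M$. Let $\omega_j$ be the transaction containing every item except $j$. Then $I_i\subseteq\omega_j$ exactly when $M_{ij}=1$.

Put $\varepsilon=\min(1/2,\,n/\|u\|_1)$. For each $j$ with $u_j<0$, take $\lceil\varepsilon|u_j|\rceil$ copies of $\omega_j$. This uses at most $n/2+r\le n$ transactions. Complete the dataset with copies of one $\omega_j$ such that $u_j<0$ and $j\ne j_0$. Let $h_j$ be the number of copies of $\omega_j$, and let $\mathbf g$ be the resulting counts.

Consider any nonnegative real measure on transactions with counts $\mathbf g$. It gives no mass to the full transaction, since the itemset of all items has count $0$. Any other transaction misses a nonempty set $S$ of items. Its incidence vector on the $I_i$ is the coordinatewise minimum of the columns of $M$ indexed by $S$. This vector has weight $s^2$ if $|S|=1$, and smaller weight otherwise. The counts prescribe an average weight of $s^2$, so the measure is supported on the $\omega_j$.

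These measures therefore form a segment $\{h+tu:0\le t\le t_1\}$. We have $t_1\ge\varepsilon$ by construction, and $t_1<1$ because $h_{j_0}<|u_{j_0}|$. Since $u$ has coprime entries, $h$ is the only integer point of the segment. The itemset $J=\{j:u_j<0\}$ is contained in $\omega_j$ exactly when $u_j>0$. Hence it occurs in no dataset with counts $\mathbf g$.

The MCI model is $(h+t^*u)/n$, where $t^*$ minimizes the strictly convex function

$$
\Phi(t)=\sum_j(h_j+tu_j)\log(h_j+tu_j).
$$

At $t=\varepsilon/2$, the coordinate $h_j+tu_j$ equals $\varepsilon|u_j|/2$ if $u_j>0$, and is at least this large if $u_j<0$. Thus

$$
\Phi'(\varepsilon/2)\le\sum_ju_j\log\frac{\varepsilon|u_j|}2=\sum_ju_j\log|u_j|\le0,
$$

and $t^*\ge\varepsilon/2$. The frequency of $J$ under the model is

$$
p_J=\frac{t^*\|u\|_1}{2n}\ge\frac14\min\Big(1,\frac{c_r}n\Big).
$$

The event that one of $k$ transactions contains $J$ has probability $0$ under $\mathbf P_k$. The $\ell_1$ distance is therefore at least $2\big(1-(1-p_J)^k\big)\ge\min(1,kp_J)$, which gives the last claim. □

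Theorems 1 and 3 together locate the threshold. Fix $\delta>0$ and let $r\to\infty$. If $n/k\ge r^{(1/2+\delta)r}$, the error tends to $0$ uniformly over all constrained sets of $r$ itemsets and all datasets. If $n\ge2r$ and $n/k\le r^{(1/2-\delta)r}$, then at most $r$ itemsets suffice to produce an error of at least $1/4$.

### *4.2. A fixed matrix*

Inequality (10) gives $\|\mathbb EH-x\|_1\le5\cdot10^4N^4\kappa(A)$. When the weights are allowed to vary, linear dependence on $\kappa(A)$ is necessary for every matrix with long circuits.

**Proposition 1.** *Let $A$ be as in Theorem 2, with $\kappa(A)>N$. Then*

$$
\sup_{b,w}\|\mathbb EH-x\|_1\ge\kappa(A)/2.
$$

*Proof.* Take a circuit $u$ with $\|u\|_1=\kappa(A)$, signed so that $u_i\le-2$ for some $i$. Put $h=\max(-u,0)-\mathbf 1_i$ and $b=Ah$. The points of $\mathcal P$ supported in the support of $u$ form the segment

$$
\{h+tu:0\le t\le1-1/|u_i|\}.
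$$

Its only integer point is $h$.

Let $w_j$ equal $W$ if $u_j>0$, equal $1$ if $u_j<0$, and equal $\varepsilon$ otherwise. As $\varepsilon\to0$, the law of $H$ concentrates on $h$. The objective defining $x(w)$ is a fixed continuous function plus $\log(1/\varepsilon)\sum_{u_j=0}y_j$. By compactness, $x(w)$ tends to the minimizer on the segment. As $W\to\infty$, this minimizer tends to the far endpoint, whose distance from $h$ is at least $\kappa(A)/2$. □

## 5. Relation to earlier work

### *5.1. Relation to conditional limit theorems*

The rates $1/n$ and $k/n$ are those of [18] and [6]. For sampling from an urn, where the constraints determine the whole histogram, the uniform bound is the result of [5] used above. Theorem 2 extends this uniformity to all integer constraints that fix the total, all feasible right-hand sides and all positive weights.

Oikonomou and Grünwald [12] give explicit entropy concentration bounds for constraints imposed up to a tolerance. Our constraints are exact, and Theorem 3 shows what exactness can cost. Duan, Lyu and Powell [7] obtain rates and fluctuation results for two-way Poisson tables of growing dimensions, under convergence assumptions on the margins and weights. In that setting their results apply at much smaller sample sizes than Theorem 2 does.

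Mano [11] replaces $\mathbb EH$ by $x$ in a sampling algorithm, and shows that the two agree for decomposable graphical models. Inequality (10) bounds their difference for every feasible right-hand side.

### *5.2. Relation to proximity and localization*

Conformal decompositions are the classical tool for comparing integer and real optima, both for linear objectives [2] and for separable convex ones [10]. Inequality (10) is an analogue in which a mean replaces the integer optimum. The bound on $\Pi$ in Lemma 1 is a form of the known boundedness of scaled projections [14].

The idea of reducing covariance by conditioning on a noisy observation comes from stochastic localization, as developed by Eldan [9] and reformulated by El Alaoui and Montanari [8]. Here the noise has a bounded logarithmic derivative, which lets Lemma 2 handle circuits of any length.

Long segments with a single integer point underlie the integer programming gaps of Sullivant [15]. In Theorem 3, the length of the segment comes from the matrices of Alon and Vũ [1]. Our construction turns such a matrix into itemset constraints at a cost of only $O(\sqrt r)$ further itemsets.

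## 6. Conclusion

For $r$ known itemsets, the MCI model describes $k$ transactions of a uniformly chosen dataset with error at most $r^{(1/2+o(1))r}k/n$. This holds for any number of items and all feasible counts. In the worst case, neither the rate $k/n$ nor the exponent $1/2$ can be improved.

The constrained sets of Theorem 3 are built for the purpose, and particular families may need far fewer transactions. For a given family, Theorem 1 provides a bound in terms of the number of distinct columns and the longest circuit. We have not optimized the factor $N^4$ in that bound, and its best exponent remains to be determined.
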